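# A well-specified prior never hurts: expected volume of extended Ville confidence sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended Ville confidence sequences use a prior to shorten their regions, and remain valid whatever the prior. We ask whether someone who believes the prior is always better off using it than using the flat prior. For a Gaussian mean, the answer is yes. For every proper prior, every sample size, every dimension and every confidence level of at least 90%, the prior-expected volume is strictly smaller than the volume of the flat-prior region. In dimension one, any level of at least 61% suffices. The bound is sharp and needs no assumption on the shape or tails of the prior. It fails for the ordinary Ville construction, and it can fail for non-Gaussian noise. We also show that scalar extended Ville regions of level $1-\alpha$ always have posterior probability at least $1-2\alpha$, and that the factor 2 is optimal.

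## 1 Introduction

Confidence sequences (CSs) allow an analyst to inspect a confidence region after each observation without losing coverage. They originate with Darling and Robbins (1967), Robbins (1970) and Lai (1976); see Howard et al. (2021) for a modern account. The usual construction averages likelihood ratios over a prior and thresholds the result. Ville's inequality gives the threshold $1/\alpha$ and a Ville confidence sequence (VCS). The extended Ville's inequality (Robbins, 1970; Wang and Ramdas, 2023) gives a smaller threshold, which depends on the tested value, and an extended Ville confidence sequence (eVCS).

Cortinovis, Kilian and Caron (2025) ask two things of such a procedure. It should stay bounded when prior and data conflict, and it should improve on the non-informative procedure when the prior is well specified. They prove the first property for scalar Gaussian eVCSs whose priors have polynomial or exponential tails. They illustrate the second by simulation, for a few symmetric unimodal priors.

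The second property is not automatic. An informative eVCS can be shorter than the flat-prior one for some data and arbitrarily longer for others, and it can be disconnected. This leads to our question:

> If the parameter is really drawn from the prior, do the gains always outweigh the losses?

To be specific, let
$$Y_i\mid\theta_*\ \overset{\text{i.i.d.}}{\sim}\ \mathcal N(\theta_*,I_d),\qquad i\ge1. \tag{1}$$
Any known nonsingular covariance reduces to this case. Let $V_n$ be the volume of the flat-prior eVCS at time $n$, which does not depend on the data. Our main result (Theorem 3.2) implies that, for $\alpha\le0.1$ and all $n,d\ge1$,
$$\sup_{\Pi_0\text{ proper}}\ \mathbb E_{\Pi_0}\big[\operatorname{vol}(\text{eVCS built from }\Pi_0\text{ at time }n)\big]=V_n,$$
and that no proper prior attains the supremum. The flat prior is therefore least favourable, at all sample sizes simultaneously.

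The closest earlier result is for a fixed sample size. The regions of Pratt (1961, 1963), studied further by Cortinovis and Caron (2024), minimise prior-expected volume by the Ghosh–Pratt identity and the Neyman–Pearson lemma. They are thus no larger on average than the usual ball. That argument does not transfer: the eVCS contains Pratt's region, so Pratt's theorem bounds its expected volume only from below. Wang and Ramdas (2023) observed that eVCSs from increasingly diffuse Gaussian priors converge to the flat-prior one. Other recent analyses of mixture methods use regret bounds (Kirschner et al., 2025) or expected rejection times (Orabona, 2026). We know of no earlier comparison with the flat-prior CS that holds for all priors at finite $n$.

A believer in the prior may also ask how probable the reported region is after seeing the data. Every VCS region has posterior probability at least $1-\alpha$ (Pace and Salvan, 2020; Cortinovis et al., 2025). We show that the sharp guarantee for the eVCS is $1-2\alpha$ when $d=1$, and zero when $d\ge2$ (Theorem 4.1).

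Section 2 recalls the constructions. Section 3 states the main theorem and outlines its proof. Section 4 treats posterior probability, and Section 5 concludes. The main proof is in the Appendix.

**Notations.** We write $\phi$ for the standard normal density on $\mathbb R^d$, $Z$ for a standard normal vector, $B_s$ for the centred ball of radius $s$, and $\phi_s$ for the value of $\phi$ on its boundary. We put $x_+=\max(x,0)$. Under $\mathbb E_\Pi$, we have $\theta_*\sim\Pi$ and the data follow (1).

## 2 Mixture confidence sequences for a Gaussian mean

### 2.1 Ville and extended Ville regions

Fix $\alpha\in(0,1)$ and a prior $\Pi_0$. All regions depend on the data through the observed value $y$ of the sample mean $\bar Y_n$. Put
$$f_n(x)=n^{d/2}\phi(\sqrt n\,x),\qquad m_n(y)=\int f_n(y-\vartheta)\,\Pi_0(d\vartheta),\qquad L_n(y,\theta)=\frac{m_n(y)}{f_n(y-\theta)}.$$
When $\theta_*=\theta$, the extended Ville's inequality (Wang and Ramdas, 2023, Theorem 4.1) bounds the probability that $L_n(\bar Y_n,\theta)\ge c$ for some $n\ge1$ by
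$$g_\theta(c)=\int\min\{m_1(x)/c,\ \phi(x-\theta)\}\,dx .$$
This function is jointly continuous in $(\theta,c)$. It decreases from 1 to 0 in $c$, strictly wherever it is below 1. Let $c(\theta)$ be the solution of $g_\theta(c)=\alpha$. The eVCS is
$$C_n(y)=\{\theta: L_n(y,\theta)\le c(\theta)\}=\{\theta:p_n(\theta)\ge\alpha\},$$
where
$$p_n(\theta)=g_\theta(L_n(y,\theta))=\int\min\Big\{\frac{m_1(x)f_n(y-\theta)}{m_n(y)},\ f_1(x-\theta)\Big\}\,dx. \tag{2}$$
The set $\{(y,\theta):\theta\in C_n(y)\}$ is closed, which makes all the quantities below measurable. For a proper prior, the VCS is obtained by replacing $c(\theta)$ with $1/\alpha$.

### 2.2 The flat-prior baseline

Under Lebesgue measure, $m_n\equiv1$, and the usual recursion for chi-square tails gives
$$g_\theta(1/\phi_s)=\Pr(|Z|>s)+\phi_s\operatorname{vol}(B_s)=\Pr(\chi^2_{d+2}>s^2). \tag{3}$$
From now on,
$$k=d+2,\qquad \Pr(\chi^2_k>s^2)=\alpha,\qquad R_n^2=s^2+d\log n .$$
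The flat-prior eVCS is the ball of radius $R_n/\sqrt n$ around $y$, and $V_n$ is its volume. For $d=1$, this is the delayed-start boundary of Robbins (1970, Eq. (20)).

## 3 Efficiency under a well-specified prior

### 3.1 Two settings in which a correct prior hurts

Under the prior $\mathcal N(0,\tau^2I_d)$, the VCS is a ball whose squared radius is at least $\{d\log(1+n\tau^2)+2\log(1/\alpha)\}/n$. Its prior-expected volume is therefore unbounded in $\tau$.

Using the extended inequality is not enough by itself. The likelihood matters too.

**Example 3.1.** Let $d=n=1$ and $\alpha\le1/2$. In (2), replace the Gaussian noise by the symmetric unimodal density
$$f_1=(1-\alpha/2)\,\mathrm{Unif}[-1,1]+(\alpha/2)\,\mathrm{Unif}[-M,M].$$
Under the flat prior, $p_1(\theta)=1$ if $|\theta-y|\le1$, and $p_1(\theta)\le\alpha/2$ otherwise. The region has length 2.

Now take $\Pi_0=\delta_0$, so that $m_1=f_1$, and let $I=[-2+2\alpha,\,2-2\alpha]$. If $\theta\in I$ and $f_1(y-\theta)\ge f_1(y)$, then
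$$p_1(\theta)\ge\int\min\{f_1(x),f_1(x-\theta)\}\,dx\ge1-|\theta|/2\ge\alpha.$$
Given $|y|\le1$, the region thus contains $I\cap[y-1,y+1]$, whose mean length is $2-2\alpha^2$. If $3<|y|<M-2$, it contains $I$. It then also contains the disjoint interval $[y-1,y+1]$, because restricting (2) to $|x-\theta|\le1$ gives $p_1\ge1-\alpha/2$ there. As $M\to\infty$, the lower limit of the expected length is at least
$$(1-\alpha/2)(2-2\alpha^2)+(\alpha/2)(6-4\alpha)=2+2\alpha-4\alpha^2+\alpha^3>2 .$$

### 3.2 Main efficiency theorem for eVCSs

Since $C_n(y)$ can be disconnected, we bound a larger set. The *star hull* $C_n^\star(y)$ is the union of the segments joining $y$ to points of $C_n(y)$. For $d=1$, it is the smallest interval containing both the region and the sample mean. For a unit vector $\omega$, its standardised reach in direction $\omega$ is
$$\rho_\omega(y)=\sup\{u\ge0:\ y+u\omega/\sqrt n\in C_n(y)\},\qquad\sup\emptyset=0 .$$

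We work under the condition
$$R_n^2\ge3\ \text{ if } d=1,\qquad\qquad R_n^2\ge k+\sqrt{3k}\ \text{ if } d\ge2. \tag{4}$$
It does not involve the prior. Appendix A.2 shows that it holds in each of these cases:

- $\alpha\le0.1$, for all $n$ and $d$;
- $d=1$ and $\alpha\le0.39$, for all $n$;
- $n\ge42$, for all $\alpha$ and $d$.

**Theorem 3.2.** *Assume (4), and let $\Pi_0$ be any probability measure on $\mathbb R^d$. Then*
$$\mathbb E_{\Pi_0}\operatorname{vol}C_n(\bar Y_n)\ \le\ \mathbb E_{\Pi_0}\operatorname{vol}C_n^\star(\bar Y_n)\ <\ V_n. \tag{5}$$
*More precisely, let $W(u)=1+\frac{R_n^2}{d}\{(u/R_n)^d-1\}$. For every unit vector $\omega$,*
$$\mathbb E_{\Pi_0}\big[W(\rho_\omega(\bar Y_n))_+\big]<1. \tag{6}$$
*Both expectations in (5) tend to $V_n$ when $\Pi_0=\mathcal N(0,\tau^2I_d)$ and $\tau\to\infty$.*

For $d=1$, inequality (6) controls each endpoint separately. On average, the region extends less far above the sample mean than Robbins' interval does, and also less far below it. In particular, the proper heavy-tailed priors of Cortinovis et al. (2025) now provably have both properties discussed in the introduction.

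The positive part in (6) also gives a bound for priors that are only roughly correct.

**Corollary 3.3.** *Assume (4). Suppose that the eVCS is built from a proper prior $\Pi_0$, while $\theta_*\sim\Pi_*$ with $\Pi_*\le K\Pi_0$. Then*
$$\mathbb E_{\Pi_*}\operatorname{vol}C_n^\star(\bar Y_n)<V_n\Big\{1+\frac{(K-1)\,d}{s^2+d\log n}\Big\}.$$

**Proof.** Let $d\omega$ be the uniform probability on the unit sphere. In polar coordinates,
$$\frac{\operatorname{vol}C_n^\star}{V_n}=\int\Big(\frac{\rho_\omega}{R_n}\Big)^d d\omega=1+\frac d{R_n^2}\int\{W(\rho_\omega)-1\}\,d\omega. \tag{7}$$
By (6), $\mathbb E_{\Pi_*}W(\rho_\omega)\le K\,\mathbb E_{\Pi_0}W(\rho_\omega)_+<K$. ∎

### 3.3 Sketch of the proof of Theorem 3.2

The threshold $c(\theta)$ is an implicit, nonlinear functional of the prior. Since the theorem is sharp, it must be bounded in a way that loses nothing at the flat prior.

Let $\bar m(\theta)$ be the average of $m_1$ over $\theta+B_s$. This is a probability density, so the ratios
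$$\xi_a(y)=\frac{\bar m(y+a\omega/\sqrt n)}{m_n(y)} \tag{8}$$
all have prior-predictive mean one. We show that if the region contains a point at standardised distance close to $a$, then $\xi_a$ must be large. Taking $a=R_n$ gives $W(\rho_\omega)\le\xi_{R_n}$, unless $\rho_\omega$ is well beyond $R_n$.

Distant parts of the region are detected only by ratios $\xi_a$ with $a>R_n$. Adding these ratios to the bound would push its mean above one. However, only their upper tails are needed, and convexity shows that each of these tails carries no more mass than the upper tail of $\xi_{R_n}$. On that tail, the first bound has slack. The slack is enough to pay for all the distant parts.

## 4 Posterior probability of extended Ville regions

Let $\Pi_n$ be the posterior given $\bar Y_n=y$. Its Cramér transform is
$$I_n(\theta)=-\log\inf_{v\in\mathbb R^d}\int e^{v\cdot(\vartheta-\theta)}\,\Pi_n(d\vartheta).$$

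**Theorem 4.1.** *For every proper prior and all $\alpha,n,d,y$,*
$$\{\theta:I_n(\theta)\le\log(1/\alpha)\}\subseteq C_n(y). \tag{9}$$
*For each $n$ and each $\alpha\le1/2$, the infimum of $\Pi_n(C_n(y))$ over proper priors and data is $1-2\alpha$ if $d=1$, and $0$ if $d\ge2$.*

By Jensen's inequality, $I_n$ vanishes at the posterior mean. Thus (9) strengthens the result of Cortinovis et al. (2025) that the scalar eVCS contains the posterior mean.

**Proof.** By Bayes' formula, (2) can be written as
$$p_n(\theta)=\mathbb E\min\Big\{1,\int e^{\psi(\vartheta)}\Pi_n(d\vartheta)\Big\},$$
where the expectation is over $Z$ and
$$\psi(\vartheta)=Z\cdot(\vartheta-\theta)-\tfrac12|\vartheta-\theta|^2+\tfrac n2\big(|\vartheta-y|^2-|\theta-y|^2\big).$$
The function $\psi$ is convex and vanishes at $\theta$. Hence $\psi(\vartheta)\ge\nabla\psi(\theta)\cdot(\vartheta-\theta)$, and $p_n(\theta)\ge e^{-I_n(\theta)}$. This proves (9).

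For $d=1$, we have $e^{-I_n(\theta)}\ge\min\{\Pi_n(-\infty,\theta],\Pi_n[\theta,\infty)\}$. An excluded point therefore lies in one of two tails, each of posterior probability at most $\alpha$.

For sharpness, take $y=0$. Any finitely supported $\Pi_n$ is the posterior of the prior proportional to $e^{n|\vartheta|^2/2}\Pi_n(d\vartheta)$. Dilate its support by a factor tending to infinity, keeping the posterior weights fixed, and let $\theta$ be an atom of maximal norm. Then $\psi\to-\infty$ at every other atom, so $p_n(\theta)\to\Pi_n\{\theta\}$ by dominated convergence.

For $d=1$, put weights $w,1-2w,w$ on $-1,0,1$, with $w<\alpha$. Both outer atoms are eventually excluded, and $w$ can be arbitrarily close to $\alpha$. For $d\ge2$, put equal weights on more than $1/\alpha$ points of a centred sphere. All atoms are eventually excluded. ∎

## 5 Discussion

For a Gaussian mean, the extended Ville calibration removes the expected cost of using a correct prior, however diffuse or irregular that prior is. In exchange, the posterior guarantee of the VCS is weakened in dimension one and lost in higher dimensions.

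The proof of Theorem 3.2 works for real $n\ge1$. After rescaling, it therefore covers sequences calibrated at a later first look $n_0$, with $n/n_0$ in place of $n$.

Two questions remain. We have not proved (5) when condition (4) fails, which requires both a confidence level below 90% and $n\le41$. We know of no Gaussian counterexample in that range. Example 3.1 also raises the question of which location families share the property; log-concave noise is a natural first case.

## A Proofs

### A.1 Proof of Theorem 3.2

Fix $\Pi_0$, $n$ and $\omega$. Write $R=R_n$ and $\mathbb E=\mathbb E_{\Pi_0}$, and define
$$\nu=\frac{R^2}{k},\qquad r=\sqrt{3\nu},\qquad \epsilon^2=\frac{3}{4(\nu+1)},\qquad\lambda=r\epsilon,\qquad\gamma=R-r .$$
Condition (4) gives $\nu\ge1$, and hence
$$\sqrt3\le r\le R,\qquad \lambda_0:=\frac{3}{2\sqrt2}\le\lambda<\frac32,\qquad\epsilon^2=\frac34-\frac{\lambda^2}{3}.$$
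It also gives $d-1\le\gamma R$. Both sides vanish if $d=1$. If $d\geq2$, then
$$\gamma R=R^2\big(1-\sqrt{3/k}\big)\ge\big(k+\sqrt{3k}\big)\big(1-\sqrt{3/k}\big)=k-3.$$

We use the functions
$$F(x)=(1+x)e^{-x},\qquad H(t)=e^{t^2/2}\Big\{1-\int_0^{|t|}xe^{(\nu-1)x^2/2}\,dx\Big\}$$
and the weights
$$w_j=\frac{F((j+1)\lambda)}{0.98}\,e^{-\epsilon^2j(j+2)/2},\qquad j\ge0 .$$

#### Preliminary results

The following two calculus lemmas do not involve the prior. They are proved in Appendix A.2.

**Lemma A.1.** *The function $\overline W(t)=e^{Rt}F(rt)$ is increasing on $[-1/r,\infty)$, and $W(R+t)\le\overline W(t)$ there. In particular, $W(u)\le0$ for $0\le u\le R-1/r$.*

**Lemma A.2.**

- *(a) $F(rt)\le H(t)$ for $|t|\le\epsilon$, with equality only at $t=0$.*
- *(b) $F(rt)\le w_0H(t)$ for $\epsilon\le t\le2\epsilon$.*
- *(c) $\sum_{j\ge0}w_j<1$.*

#### Plan of the proof

Step 1 bounds the ratios (8) from below. Step 2 compares their upper tails. Step 3 combines them into a pointwise bound on $W(\rho_\omega)$. Step 4 takes expectations and proves sharpness.

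#### Proof of step 1

**Proposition A.3.** *If $y+u\omega/\sqrt n\in C_n(y)$ and $u=a+t$, then*
$$\xi_a(y)\ge e^{(a^2-R^2)/2}\,e^{at}H(t).$$

**Proof.** Let $\theta=y+u\omega/\sqrt n$ and $\theta'=y+a\omega/\sqrt n$. In the equation $g_\theta(c(\theta))=\alpha$, bound the minimum by its first argument on $\theta'+B_s$ and by its second argument elsewhere. This gives
$$\bar m(\theta')\ge c(\theta)\,\phi_s\,Q(|\theta-\theta'|),\qquad Q(h)=\frac{\alpha-\Pr(|Z+he_1|>s)}{\phi_s\operatorname{vol}(B_s)}, \tag{10}$$
where $e_1$ is the first coordinate vector. By (3), $Q(0)=1$.

Applying the divergence theorem twice,
$$\frac d{dh}\int_{B_s}\phi(x-he_1)\,dx=-\phi_se^{-h^2/2}\int_{\partial B_s}e^{hx_1}\frac{x_1}s\,dS=-\phi_s\,he^{-h^2/2}\int_{B_s}e^{hx_1}dx .$$
Thus $Q'(h)=-he^{-h^2/2}\,\mathbb Ee^{hU_1}$, where $U$ is uniform on $B_s$. The odd moments of $U_1$ vanish, and
$$\mathbb EU_1^{2j}=\frac{(2j-1)!!\,s^{2j}}{(d+2)(d+4)\cdots(d+2j)}\le(2j-1)!!\,\nu^j ,$$
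because $s\le R$. Hence $\mathbb Ee^{hU_1}\le e^{\nu h^2/2}$. Since $Q$ decreases on $[0,\infty)$,
$$Q(|\theta-\theta'|)=Q(|t|/\sqrt n)\ge Q(|t|)\ge e^{-t^2/2}H(t).$$

The hypothesis $\theta\in C_n(y)$ reads $m_n(y)\le c(\theta)\phi_se^{(R^2-u^2)/2}$. If $H(t)>0$, combining this with (10) gives $\xi_a\ge e^{(u^2-R^2-t^2)/2}H(t)$, which is the claim. If $H(t)\le0$, the claim is trivial. ∎

#### Proof of step 2

**Proposition A.4.** *For any $\eta\in\mathbb R$, the function*
$$J(a)=\mathbb E\Big[\xi_a\,\mathbf 1\big\{\xi_a\ge e^{(a^2-R^2)/2+\eta a}\big\}\Big]$$
*is nonincreasing on $(0,\infty)$.*

**Proof.** Since $\bar Y_n$ has density $m_n$, the substitution $\theta=y+a\omega/\sqrt n$ gives
$$J(a)=\int\bar m(\theta)\,\mathbf 1\{\Lambda_\theta(a)/a\le-\eta\}\,d\theta,\qquad\Lambda_\theta(a)=\log\frac{e^{(a^2-R^2)/2}\,m_n(\theta-a\omega/\sqrt n)}{\bar m(\theta)} .$$
It suffices to show that $\Lambda_\theta$ is convex and that $\Lambda_\theta(0)\le0$, because $\Lambda_\theta(a)/a$ is then nondecreasing.

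Convexity is the standard log-convexity of Laplace transforms, since
$$e^{a^2/2}m_n(\theta-a\omega/\sqrt n)=\int e^{a\sqrt n\,\omega\cdot(\theta-\vartheta)}f_n(\theta-\vartheta)\,\Pi_0(d\vartheta).$$
For $|v|\le s$, we have $\phi(x+v)+\phi(x-v)\ge2e^{-s^2/2}\phi(x)$, and so $\bar m\ge e^{-s^2/2}m_1$. Also $f_n\le n^{d/2}\phi$, and so $m_n\le n^{d/2}m_1$. Together these give $e^{-R^2/2}m_n\le\bar m$, that is, $\Lambda_\theta(0)\le0$. ∎

#### Proof of step 3

Define $\eta$ by $e^{\eta R}=0.98\,e^{\epsilon R}$, so that
$$\eta<\epsilon,\qquad\overline W(\epsilon)=w_0e^{\eta R}. \tag{11}$$
For $j\ge0$, let
$$a_j=R+j\epsilon,\qquad T_j=\xi_{a_j}\mathbf 1\big\{\xi_{a_j}\ge e^{(a_j^2-R^2)/2+\eta a_j}\big\}.$$

**Proposition A.5.** *For every $y$,*
$$W(\rho_\omega)_+\le\xi_R-T_0+\sum_{j\ge0}w_jT_j. \tag{12}$$

**Proof.** Since $T_0\le\xi_R$, the right side is nonnegative and is at least each $w_jT_j$. The function $W$ is continuous and increasing. By Lemma A.1, it therefore suffices to bound $W(u)$ when $u>R-1/r$ and $y+u\omega/\sqrt n\in C_n(y)$. Note that $1/r<\epsilon$, since $\lambda>1$.

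*Case 1: $u=R+t$ with $-1/r<t\le2\epsilon$.* Lemmas A.1 and A.2 and Proposition A.3 give
$$W(u)\le e^{Rt}F(rt)\le e^{Rt}H(t)\le\xi_R, \tag{13}$$
and the middle inequality is strict unless $t=0$. This settles the case $T_0=0$.

Otherwise $T_0=\xi_R\ge e^{\eta R}$. If $t\le\epsilon$, then $W(u)\le\overline W(\epsilon)\le w_0T_0$ by (11). If $t>\epsilon$, then $W(u)\le w_0e^{Rt}H(t)\le w_0T_0$ by Lemma A.2(b).

*Case 2: $u=a_j+t$ with $j\ge1$ and $\epsilon<t\le2\epsilon$.* By Lemma A.2(b) and (11),
$$e^{a_jt}H(t)\ge e^{j\epsilon t}\,\overline W(t)/w_0\ge e^{j\epsilon\eta}\,\overline W(\epsilon)/w_0=e^{\eta a_j}.$$
Proposition A.3 then shows that the indicator in $T_j$ equals one, and that
$$T_j\ge e^{(a_j^2-R^2)/2+a_jt}H(t)\ge e^{R(j\epsilon+t)}\,e^{\epsilon^2j(j+2)/2}H(t)>0 .$$
The ratio $F(x+j\lambda)/F(x)$ decreases in $x\geq0$, and $rt\ge\lambda$. Using Lemma A.2(b) again,
$$F(j\lambda+rt)\le\frac{F((j+1)\lambda)}{F(\lambda)}F(rt)\le\frac{F((j+1)\lambda)}{0.98}H(t).$$
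Hence $W(u)\le e^{R(j\epsilon+t)}F(j\lambda+rt)\le w_jT_j$. ∎

#### Proof of step 4

We have $\mathbb E\xi_R=\int\bar m=1$, and $\mathbb ET_j\le\mathbb ET_0$ by Proposition A.4. Taking expectations in (12),
$$\mathbb EW(\rho_\omega)_+\le1-\Big(1-\sum_{j\ge0}w_j\Big)\mathbb ET_0\le1 .$$

Suppose that the left side equals one. By Lemma A.2(c), $\mathbb ET_0=0$. Then almost surely every $T_j$ vanishes and $W(\rho_\omega)=\xi_R>0$. So $0<\rho_\omega<\infty$, and the supremum defining $\rho_\omega$ is attained because $C_n(y)$ is closed. Case 2 cannot occur, since it forces some $T_j>0$. Strictness in (13) then gives $\rho_\omega=R$, so that $\xi_R=1$ almost surely.

By (8), this means that
$$\theta_*+Z+U-R\omega/\sqrt n\quad\text{and}\quad\theta_*+Z/\sqrt n$$
have the same law, where $\theta_*\sim\Pi_0$, $Z$ and $U$ are independent. Near the origin, their three characteristic functions are nonzero, and those of $Z$ and $U$ are real. Hence $e^{-iRv\cdot\omega/\sqrt n}$ is real for all small $v$, a contradiction. This proves (6), and (5) follows from (7).

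For sharpness, let $\Pi_0=\mathcal N(0,\tau^2I_d)$. Write $y=(\tau^2+1/n)^{1/2}G$, with $G$ standard normal, and $\theta=y+z/\sqrt n$. For fixed $G$, $z$ and $x$, we have $m_1(\theta+x)/m_n(y)\to1$ as $\tau\to\infty$. Dominated convergence in (2) gives
$$p_n(\theta)\to\int\min\{n^{d/2}\phi(z),\phi(x)\}\,dx,$$
which exceeds $\alpha$ when $|z|<R$. Fatou's lemma in $(G,z)$ yields $\liminf_{\tau\to\infty}\mathbb E\operatorname{vol}C_n\ge V_n$. Together with (5), this completes the proof. ∎

### A.2 Proofs of the preliminary results

**Proof of Lemma A.1.** We have $W(R)=\overline W(0)=1$, and
$$W'(R+t)=R(1+t/R)^{d-1},\qquad\overline W'(t)=Re^{\gamma t}(1+\gamma rt/R).$$
The second derivative displayed is positive for $t\ge-1/r$, since $\gamma<R$. For $t\ge0$, the bound $d-1\le\gamma R$ gives $W'(R+t)\le Re^{\gamma t}\le\overline W'(t)$.

For $-1/r\le t\le0$, put $v=-t/R$. Since $r^2\geq3$ and $r\le R$, we have $v\le1/(rR)\le r/(R+r)$. Hence $\log(1-v)\ge-v/(1-v)\ge-v(1+r/R)$, and
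$$(1+t/R)^{d-1}\ge(1-v)^{\gamma R}\ge e^{\gamma t(1+r/R)}\ge e^{\gamma t}(1+\gamma rt/R).$$
So $W'(R+t)\ge\overline W'(t)$ on this range. Integrating from $0$ proves the inequality on both sides. The last assertion follows from $\overline W(-1/r)=0$. ∎

**Proof of Lemma A.2.** With $x=t^2/2$, we have $H(t)=e^x-\int_0^xe^{(x-h)+\nu h}\,dh$. Expanding in powers of $v=(\nu+1)x=\frac38(t/\epsilon)^2$ gives
$$H(t)=1-\sum_{j\ge2}b_j\frac{v^j}{j!},\qquad b_j=\frac{\nu+\dots+\nu^{j-1}}{(\nu+1)^j}.$$
In particular, $H$ is concave. The $b_j$ are nonincreasing, with $b_2=b_3\le\frac14$ and $b_4=b_2(1-b_2)\le\frac3{16}$. Therefore
$$1-H(t)\le\frac14\Big(\frac{v^2}2+\frac{v^3}6\Big)+\frac3{16}\Big(e^v-1-v-\frac{v^2}2-\frac{v^3}6\Big).$$
The right side is $0.01994\ldots$ at $v=3/8$ and $0.4770\ldots$ at $v=3/2$. Thus
$$H(\epsilon)\ge0.98,\qquad H(2\epsilon)\ge0.52 .$$

(a) For $|t|\le\epsilon$, the series gives $1-H(t)\le0.02(t/\epsilon)^4\le0.02(rt)^2$. Since $|rt|\le3/2$,
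$$1-F(rt)=\int_0^{rt}xe^{-x}dx\ge\tfrac12e^{-3/2}(rt)^2\ge0.11(rt)^2 .$$

(b) The function $F$ is convex on $[1,\infty)$ and $H$ is concave, so it suffices to check the endpoints. At $t=\epsilon$, we have $F(\lambda)=0.98w_0\le w_0H(\epsilon)$. The ratio $F(2\lambda)/F(\lambda)$ decreases in $\lambda$ and equals $0.5244\ldots$ at $\lambda_0$. Hence $F(2\lambda)\le0.53\times0.98\,w_0\le0.52\,w_0\le w_0H(2\epsilon)$.

(c) We have $0.98\sum_jw_j=S(\lambda)$, where
$$S(\lambda)=\sum_{i\ge1}F(i\lambda)\exp\Big\{\Big(\frac{\lambda^2}6-\frac38\Big)(i^2-1)\Big\}.$$
Every term is convex on $[\lambda_0,3/2]$. For $i=1$, this is convexity of $F$. For $i\ge2$, the logarithm of the term has second derivative
$$\frac{i^2-1}3-\frac{i^2}{(1+i\lambda)^2}\ge1-\lambda^{-2}>0 .$$
It therefore suffices to show that $S<0.98$ at the two endpoints.

At $\lambda_0$, the first five terms are at most $0.7135$, $0.2132$, $0.0388$, $0.0046$ and $0.0004$. The remainder is at most $F(6\lambda_0)\sum_{i\ge6}e^{-3(i^2-1)/16}<0.0001$. Hence $S(\lambda_0)<0.971$.

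At the other endpoint, with $q=e^{-3/2}$,
$$S(3/2)=\frac q{1-q}+\frac{3q}{2(1-q)^2}<0.85. \qquad∎$$

**Verification of condition (4).** For $d=1$, it holds whenever $\alpha\le\Pr(\chi_3^2>3)=0.391\ldots$ For $n\ge42$, it holds because $(k+\sqrt{3k})/d\le2+\sqrt3<\log42$ for $d\ge2$, and $3<\log 42$.

Now let $\alpha\le0.1$ and $d\ge2$. The ratio of the $\chi_k$ density to the $\mathcal N(\sqrt{k-1},1/2)$ density vanishes for $x<0$. For $x>0$, its logarithmic derivative is $(x-\sqrt{k-1})^2/x\ge0$. So $\chi_k$ is stochastically larger than this normal law, and $s\ge\sqrt{k-1}+1.28/\sqrt2\ge\sqrt{k-1}+0.9$. It follows that
$$s^2-k-\sqrt{3k}\ge1.8\sqrt{k-1}-\sqrt{3k}-0.19 .$$
The right side increases in $k$ and is positive at $k=30$. For $4\le k\le29$, the standard table of $0.9$-quantiles of $\chi^2_k$ gives $s^2-k-\sqrt{3k}>0.3$. The smallest margin is $7.779-7.464$, at $k=4$. Since $R_n\ge s$, condition (4) follows. ∎
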